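# Sharp Bounds Relating Extremal Indices and Geometric Ergodicity of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roberts, Rosenthal and Sousa proved that a geometrically ergodic Markov chain with a non-decreasing drift function has a positive extremal index $\theta$, subject to an overshoot condition and a growth condition. We remove both conditions, and show that $\theta\ge 1-\lambda$ when the drift function is unbounded and has rate $\lambda$. We also prove converses. For a stochastically monotone chain with best monotone drift rate $\lambda_*$, we obtain $1-\lambda_*\le\theta\le4(1-\lambda_*)$, and both constants are optimal. For a general ergodic chain, all observables have positive lower extremal index exactly when the chain is geometrically ergodic in $L^2$.

**Keywords:** Extremal Index; Geometric Ergodicity; Drift Condition; Capacity; MCMC.

## 1 Introduction

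The extremal index $\theta\in[0,1]$ of a stationary sequence measures how strongly its large values cluster. For a Markov chain, long clusters come from long excursions, and geometric ergodicity makes long excursions rare. One therefore expects geometric ergodicity to be related to positivity of $\theta$.

Roberts, Rosenthal and Sousa [18, Theorem 4.2] proved a result of this kind; a revised version of their report, written with Segers, is [17]. They consider a geometrically ergodic chain on the line which has an extremal index and satisfies $PV\le\lambda V+b\mathbf 1_C$ with $V$ non-decreasing. They obtain $\theta>0$ under two further hypotheses. Their condition (ii) bounds the mean factor by which $V$ overshoots a high level, and their condition (iii) compares the growth of $V$ with a block length. Later work on extremes under drift conditions, by Mikosch and Wintenberger [14] and by Kulik, Soulier and Wintenberger [8], allows functions of chains on general state spaces. It assumes regular variation and a drift function adapted to the power tail.

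We prove three results, none of which needs an assumption on overshoots or on the shape of the tail.

* Conditions (ii) and (iii) can be deleted, and $\theta\ge1-\lambda$ if $V$ is unbounded. If $V$ is only within a factor $\kappa$ of a monotone function, the bound becomes $1/\sum_{k\ge0}\min(1,\kappa\lambda^k)$. This value is attained for every $\kappa$ and $\lambda$ (Theorems 3.1 and 4.1).
* For stochastically monotone chains, a monotone drift condition is also necessary for $\theta>0$. The best drift rate determines $\theta$ up to a factor of 4, which cannot be reduced (Theorem 4.2).
* For any ergodic chain, the smallest lower extremal index of an observable is comparable, with absolute constants, to a singular value gap. It is positive if and only if the chain is geometrically ergodic in $L^2$ (Theorem 4.3).

We do not claim that the extremal index always exists. The theorems are stated for upper and lower indices, which equal $\theta$ whenever it does.

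The converses rest on Lemma 4.2, which bounds a Green operator in terms of capacities. For reversible chains, its first assertion is Maz'ya's capacitary inequality [11]; see Schlichting and Slowik [21] for discrete chains. We obtain the same constant 4 without reversibility, which to our knowledge is new. The proof uses El Karoui and Föllmer's representation of a potential as an expected running maximum [5].

Section 2 relates the extremal index to capacities. Section 3 gives a family of examples that includes a geometrically ergodic chain with $\theta=0$. The main results are proved in section 4, and section 5 treats queues and MCMC algorithms.

## 2 The Extremal Index

Let $\{X_n,n\in\mathbb Z\}$ be a stationary Markov chain with kernel $P$ and marginal law $\pi$ on a countably generated measurable space $\mathcal X$. We write $\mathbb P$ for its law, and $\mathbb P_x$ or $\mathbb P_\nu$ when the chain starts from a point $x$ or a finite measure $\nu$. Put
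$$d_j(x)=\sup_B|P^j(x,B)-\pi(B)|,\qquad \beta_j=\pi(d_j).$$
The chain is always assumed to be *ergodic*, meaning that $d_j\to0$ $\pi$-a.e., so that $\beta_j\to0$. This holds if it is irreducible and aperiodic. The symbol $\|\cdot\|$ denotes the norm of $L^2(\pi)$ and the associated operator norm.

For a measurable $f:\mathcal X\to\mathbb R$, let $A_u=\{f>u\}$ and $u_*=\sup\{u:\pi(A_u)>0\}$. We call $f$ an *observable* if $\pi(A_u)\to0$ as $u\uparrow u_*$. For chains on the line we take $f(x)=x$ unless stated otherwise. The following definition is Leadbetter's [9].

**Definition 2.1** *The sequence $\{f(X_n)\}$ has extremal index $\theta$ if for every $\tau>0$ there are levels $u_n(\tau)$ with $n\pi(A_{u_n(\tau)})\to\tau$ and $\mathbb P(\max_{1\le i\le n}f(X_i)\le u_n(\tau))\to e^{-\theta\tau}$.*

For a set $A$ with $\pi(A)>0$, define
$$T_A=\inf\{n\ge1:X_n\in A\},\qquad N_A=\lfloor1/\pi(A)\rfloor,\qquad\theta(A)=-\log\mathbb P(T_A>N_A).$$
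The *lower* and *upper* extremal indices $\theta_-(f)$ and $\theta_+(f)$ are the lower and upper limits of $\theta(A_u)$ as $u\uparrow u_*$.

**Lemma 2.1** *If $\{f(X_n)\}$ has extremal index $\theta$, then $\theta_-(f)=\theta_+(f)=\theta$.*

**Proof:** Fix $\varepsilon\in(0,1)$ and let $n=N_{A_u}$. Since $n\pi(A_u)\to1$, we have $u_n(1+\varepsilon)<u<u_n(1-\varepsilon)$ for $u$ near $u_*$. All limit points of $\theta(A_u)$ therefore lie between $(1-\varepsilon)\theta$ and $(1+\varepsilon)\theta$. ∎

Now fix a set $D$ with $0<\pi(D)<1$, and kill the chain at $\zeta=\inf\{n\ge0:X_n\notin D\}$. Define
$$P_Dg=\mathbf 1_DP(\mathbf 1_Dg),\qquad G_Dg=\sum_{n\ge0}P_D^n(\mathbf 1_Dg),\qquad \nu(B)=\mathbb P(X_{-1}\notin D,\ X_0\in B\cap D).$$
By ergodicity, the stationary chain a.s. visits $D^c$ both before and after time 0. Since $\nu\le\pi$, also $\zeta<\infty$ $\mathbb P_\nu$-a.s. Splitting at the last visit to $D^c$ before time 0 gives, for $g\ge0$ vanishing off $D$,
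$$\pi(g)=\mathbb E_\nu\sum_{n<\zeta}g(X_n)=\nu(G_Dg).\tag{2.1}$$

For $A\subseteq D$ put
$$h_A(x)=\mathbb P_x(X_n\in A\text{ for some }0\le n<\zeta),\qquad e_A(x)=\mathbf 1_A(x)\,\mathbb P_x(T_{D^c}<T_A).$$
The *capacity* of $A$ is $\operatorname{cap}_D(A)=\pi(e_A)$, and we write $q_D(A)=\operatorname{cap}_D(A)/\pi(A)\in[0,1]$. Splitting at the last visit to $A$ before $\zeta$ gives $h_A=G_De_A$ a.e. Hence, by (2.1),
$$\operatorname{cap}_D(A)=\nu(h_A),\qquad\mathbb E_\nu\,g^*=\int_0^\infty\operatorname{cap}_D(\{g>t\})\,dt,\tag{2.2}$$
where $g^*=\max_{0\le n<\zeta}g(X_n)$ and an empty maximum is 0. The first formula shows that capacity is monotone in $A$. As $\zeta<\infty$, it is also continuous along decreasing sequences of sets.

The next lemma is a form of the cluster formulas of O'Brien [15] and Rootzén [20]. Write $S(n)=\mathbb P(T_A>n)$ and
$$\eta_A(x)=\sup_{n\ge0}\{S(n)-\mathbb P_x(T_A>n)\}.$$
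Applying the Markov property at time $j$, we get for every $j$
$$0\le\eta_A(x)\le\mathbb P_x(T_A\le j)+d_j(x).\tag{2.3}$$

**Lemma 2.2** *Let $A\subseteq D$, $c=\operatorname{cap}_D(A)$ and $\eta=\sup_{x\notin D}\eta_A(x)$.*

(a) *For all $n$, $S(n)\le e^{-nc}+\eta$.*

(b) *For each $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and the chain, such that $S(n)\ge e^{-nc}-\varepsilon$ for all $n$ whenever $\pi(D)\le\delta$.*

**Proof:** (a) By stationarity and the strong Markov property at $T_{D^c}$,
$$S(n)-S(n+1)=\mathbb P(X_0\in A,\,T_A>n)\ge c\,(S(n)-\eta).$$
Thus $S(n+1)-\eta\le(1-c)(S(n)-\eta)$, and (a) follows by iteration.

(b) If $T_A\le l$ and $X_l\notin D$, then after its last visit to $A$ in $[1,l]$ the chain leaves $D$ before returning to $A$. So $1-S(l)\le lc+\pi(D)$. Separating two blocks by $j$ steps gives $S(l+l')\ge S(l)S(l')-\beta_j-j\pi(A)$. Using $k$ blocks of length $\lceil n/k\rceil$, we obtain
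$$S(n)\ge(1-nc/k-2\delta)_+^k-k(\beta_j+j\delta).$$
We may assume $nc\le\log(1/\varepsilon)$, since otherwise there is nothing to prove. It then suffices to take $k$ large, then $j$ large, and finally $\delta$ small. ∎

With $n=N_A$, the lemma gives two estimates, each uniform over $A\subseteq D$:
$$\theta(A)\ge q_D(A)-o(1)\quad\text{as }\ \pi(A)+\sup_{x\notin D}\eta_A(x)\to0,\tag{2.4}$$
$$\theta(A)\le q_D(A)+o(1)\quad\text{as }\ \pi(D)\to0.\tag{2.5}$$
In particular, $\theta_+(f)\le1$.

## 3 A Geometrically Ergodic Example with Extremal Index Zero

We call $V:\mathcal X\to[1,\infty)$ a *drift function with rate* $\lambda\in(0,1)$ if, for some $b,R<\infty$ and $r<1$,
$$PV\le\lambda V+b\qquad\text{and}\qquad d_j\le Rr^jV\quad(j\ge0).\tag{3.1}$$
The chain is *geometrically ergodic* if it has a drift function, possibly after a $\pi$-null set is removed. By [12, Theorem 15.0.1], (3.1) holds for an irreducible aperiodic chain with $PV\le\lambda V+b\mathbf 1_C$ and $C$ small, which is the hypothesis used in [18]. It also holds for such a chain if $PV\le\lambda V+b$ and the sublevel sets of $V$ are small, because then $PV\le\lambda'V+b\mathbf 1_C$ for any $\lambda'>\lambda$ and a suitable sublevel set $C$.

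The first inequality in (3.1) gives $P^nV\le\lambda^nV+b/(1-\lambda)$. Letting $n\to\infty$ and then $L\to\infty$ in $\pi(V\wedge L)\le\pi((P^nV)\wedge L)$ shows that it also implies $\pi(V)<\infty$.

For $1\le\kappa\le\infty$, define
$$m(\kappa,\lambda)=\sum_{k\ge0}\min(1,\kappa\lambda^k).$$
Thus $m(1,\lambda)=1/(1-\lambda)$ and $m(\infty,\lambda)=\infty$.

**Theorem 3.1** *Let $\lambda\in(0,1)$, and let $\kappa_1\le\kappa_2\le\cdots$ satisfy $1\le\kappa_y\le y$ and have limit $\kappa\le\infty$. There is a chain on a countable subset of $[1,\infty)$, with a drift function of rate $\lambda$ satisfying*
$$\lfloor x\rfloor\le V(x)\le\kappa_{\lfloor x\rfloor}\lfloor x\rfloor,$$
*whose extremal index exists and equals $1/m(\kappa,\lambda)$. In particular, $\theta=0$ if $\kappa_y\to\infty$, however slowly.*

The construction repeats independent values a random number of times, a device which goes back to Denzel and O'Brien [4].

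**Proof:** For integers $y\ge1$ and $k\ge0$, identify $(y,k)$ with the real number $y+1-2^{-k}$. Let $\mu$ be the probability law with $\mu(y)\propto y^{-4}$, and put
$$p_k(y)=\min(1,\kappa_y\lambda^k),\qquad V(y,k)=y\max(1,\kappa_y\lambda^k).$$
From $(y,k)$ the chain moves to $(y,k+1)$ with probability $p_{k+1}(y)/p_k(y)$. Otherwise it restarts at $(Y,0)$, with $Y$ drawn independently from $\mu$.

Since $p_k(y)V(y,k)=y\kappa_y\lambda^k$, we have $PV\le\lambda V+\sum_y y^2\mu(y)$. The same identity shows that the probability of no restart in $j$ steps is at most $\lambda^jV(y,k)$. The state $(1,0)$ has a loop and is reached at each restart with probability $\mu(1)$. So the chain is irreducible and aperiodic, the sublevel sets of $V$ are small, and (3.1) holds.

Let $m_y=m(\kappa_y,\lambda)$, $\bar m=\sum_y\mu(y)m_y<\infty$ and $\bar\mu(u)=\sum_{y>u}\mu(y)$. The stationary law is $\pi(y,k)=\mu(y)p_k(y)/\bar m$, so
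$$\sum_{y>u}\mu(y)m_y\le\bar m\,\pi(A_u)\le\sum_{y>u-1}\mu(y)m_y.$$
The two sums are asymptotically equal, because $m_y$ is non-decreasing and $\bar\mu(u-1)\sim\bar\mu(u)$. Hence levels $u_n$ with $n\pi(A_{u_n})\to\tau$ exist, and they satisfy $n\bar\mu(u_n)/\bar m\to\tau/m(\kappa,\lambda)$.

By the law of large numbers, the number of restarts up to time $n$ is asymptotic to $n/\bar m$. For each $\varepsilon>0$, therefore,
$$(1-\bar\mu(u_n-1))^{(1+\varepsilon)n/\bar m}-o(1)\le\mathbb P\Big(\max_{1\le i\le n}X_i\le u_n\Big)\le(1-\bar\mu(u_n))^{(1-\varepsilon)n/\bar m}+o(1).$$
The probability thus tends to $e^{-\tau/m(\kappa,\lambda)}$. ∎

## 4 Extremal Index and Geometric Ergodicity

### 4.1 From drift to the extremal index

The argument in [18] bounds the mean cluster size at each fixed level, which requires control of the overshoot. We instead average over all higher levels, with weights given by the drift function. The overshoot then appears on both sides of the inequality and cancels.

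**Lemma 4.1** *Let $V\ge1$ satisfy $\pi(V)<\infty$ and $PV\le\lambda V$ on $D$, where $\lambda<1$. Let $f$ be an observable with $A_{u_0}\subseteq D$ for some $u_0<u_*$. Suppose that, for a non-decreasing function $W$ and some $\kappa<\infty$,*
$$W(f)\le V\le\kappa W(f)\quad\text{on }A_{u_0}.\tag{4.1}$$
*Then $\limsup_{u\uparrow u_*}q_D(A_u)\ge1/m(\kappa,\lambda)$.*

**Proof:** Fix $u\in[u_0,u_*)$. Let $g=W(f)\mathbf 1_{A_u}$, so that $0<\pi(g)<\infty$, and let $\sigma=\inf\{n\ge0:X_n\in A_u\}$. By (2.1),
$$\pi(g)=\sum_{k\ge0}\mathbb E_\nu[g(X_{\sigma+k});\ \sigma+k<\zeta].$$
Each term is at most $\mathbb E_\nu g^*$. By the drift inequality and (4.1), the $k$th term is also at most
$$\mathbb E_\nu[V(X_{\sigma+k});\ \sigma+k<\zeta]\le\lambda^k\,\mathbb E_\nu[V(X_\sigma);\ \sigma<\zeta]\le\kappa\lambda^k\,\mathbb E_\nu g^*.$$
Hence $\pi(g)\le m(\kappa,\lambda)\,\mathbb E_\nu g^*$.

Let $a=\sup_{u\le v<u_*}q_D(A_v)$. Every non-empty set $\{g>t\}$, $t>0$, is either $A_v$ with $v\ge u$, or $\{f\ge v\}$ with $v>u$. Sets of the second kind are decreasing limits of sets of the first kind. So $\operatorname{cap}_D(\{g>t\})\le a\,\pi(g>t)$, and (2.2) gives $\mathbb E_\nu g^*\le a\,\pi(g)$. Cancelling $\pi(g)$ yields $a\ge1/m(\kappa,\lambda)$. Now let $u\uparrow u_*$. ∎

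**Theorem 4.1** *Let $V$ be a drift function with rate $\lambda$, and let $f$ be an observable satisfying (4.1).*

(a) *If $W(u)\to\infty$ as $u\uparrow u_*$, then $\theta_+(f)\ge1/m(\kappa,\lambda)$.*

(b) *Otherwise $\theta_-(f)>0$.*

*The bound in (a) is attained for every $\kappa$ and $\lambda$.*

**Proof:** (a) Let $\lambda'\in(\lambda,1)$ and $D=\{V>L\}$, where $L\ge b/(\lambda'-\lambda)$ is so large that $\pi(D)<1$. Then $PV\le\lambda'V$ on $D$. After increasing $u_0$, we have $A_{u_0}\subseteq D$. By (2.3), (3.1) and Markov's inequality, for $u>u_0$,
$$\sup_{x\notin D}\eta_{A_u}(x)\le\frac{j\,(L+b/(1-\lambda))}{W(u)}+RLr^j.$$
As $j$ is arbitrary, the left side tends to 0 when $u\uparrow u_*$. Lemma 4.1 and (2.4) give $\theta_+(f)\ge1/m(\kappa,\lambda')$. Let $\lambda'\downarrow\lambda$. The bound is attained by Theorem 3.1 with $\kappa_y=\min(y,\kappa)$.

(b) Here $V\le L$ a.e. on $A_{u_0}$ for some $L$. Let $A=A_u$ with $u\ge u_0$, let $n=N_A$, and put $\Lambda=\sum_{i=1}^n\mathbf 1_A(X_i)$. Then $\mathbb E\Lambda\to1$ as $u\uparrow u_*$, while
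$$\mathbb E\Lambda^2\le n\pi(A)\Big(1+2\sum_{k=1}^n(\pi(A)+RLr^k)\Big)\le3+\frac{2RL}{1-r}.$$
Thus $\mathbb P(T_A\le n)\ge(\mathbb E\Lambda)^2/\mathbb E\Lambda^2$ stays bounded away from 0. ∎

Taking $f(x)=x$ and $\kappa=1$, and using Lemma 2.1, we obtain [18, Theorem 4.2] without conditions (ii) and (iii), together with the optimal bound.

**Corollary 4.1** *Suppose a chain on the line has extremal index $\theta$ and a non-decreasing drift function $V$ with rate $\lambda$. Then $\theta>0$. If $V(u)\to\infty$ as $u\uparrow u_*$, then $\theta\ge1-\lambda$.*

In Theorem 4.1(a), $\theta_+$ cannot be replaced by $\theta_-$. Consider the chain on $\{0,1,\dots\}$ that jumps from 0 to $2^j$, $j\ge0$, with probability proportional to $4^{-2^j}$, and moves down by one from every other state. It has the drift function $2^x$. However, $A=(2^j,\infty)$ satisfies $q_A(A)\le2^{-j}$, so $\theta_-=0$ by (2.5).

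### 4.2 From the extremal index to drift

We call a chain *monotone* if $\mathcal X$ is a Borel subset of $\mathbb R$, $\pi(x,\infty)>0$ for every $x\in\mathcal X$, and $P(x,(y,\infty))$ is non-decreasing in $x$ for every $y$. The last requirement is ordinary stochastic monotonicity.

**Lemma 4.2** *Let $a>0$, and suppose that $\operatorname{cap}_D(A)\ge a\,\pi(A)$ for all measurable $A\subseteq D$. Then every non-negative $g\in L^2(\pi)$ vanishing off $D$ satisfies*
$$\|G_Dg\|\le\frac4a\,\|g\|.$$
*If the chain is monotone, $D$ is an upper half-line and $g$ is non-decreasing, then the hypothesis is needed only for upper half-lines $A$.*

**Proof:** *Step 1: representation by a running maximum.* This step is a discrete-time version of the construction in [5]. For $t\ge0$, iterate the map $w\mapsto\min(t,g+P_Dw)$ starting from $w=0$. The iterates increase to a function $w_t$, vanishing off $D$, with
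$$w_t=\min(t,\ g+P_Dw_t).\tag{4.2}$$
Every iterate, and hence $w_t$, is non-decreasing and concave in $t$ and is zero at $t=0$. So $w_t/t$ is non-increasing, and the sets $B_t=\{w_t=t\}\subseteq D$ decrease in $t>0$.

For $0<s<t$, put $\Delta=(w_t-w_s)/(t-s)$. Then $0\le\Delta\le1$, and (4.2) gives
$$\Delta=1\ \text{ on }B_t,\qquad\Delta\ge P_D\Delta\ \text{ off }B_t,\qquad\Delta=P_D\Delta\ \text{ off }B_s.$$
Iterating these relations gives $h_{B_t}(x)\le\Delta(x)\le h_{B_s}(x)+\mathbb P_x(\zeta=\infty)$. Taking Riemann sums, we find that wherever $\mathbb P_x(\zeta<\infty)=1$,
$$w_t(x)=\int_0^th_{B_s}(x)\,ds.\tag{4.3}$$
Fix $L<\infty$, and let $\varphi=\int_0^L\mathbf 1_{B_s}\,ds$. The sets $B_s$ are nested, so (4.3) says that $w_L(x)=\mathbb E_x\varphi^*$. Writing $c(s)=\operatorname{cap}_D(B_s)$, we also have
$$Z^2:=\mathbb E_\nu(\varphi^*)^2=\int_0^L2s\,c(s)\,ds\ \ge\ a\int_0^L2s\,\pi(B_s)\,ds=a\|\varphi\|^2.\tag{4.4}$$

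*Step 2: a bound on $Z$.* Let $0<t<L$. By (4.2), $(I-P_D)w_L\le g$. Also $(I-P_D)w_t$ equals $g$ off $B_t$ and is non-negative on $B_t$. Therefore
$$(I-P_D)(w_L-w_t)\le g\,\mathbf 1_{B_t}.$$
By stationarity, $\pi((I-P_D)\psi)=\nu(\psi)$ for bounded $\psi$ vanishing off $D$. With (4.3) and (2.2), this gives
$$\int_t^Lc(s)\,ds=\nu(w_L-w_t)\le\pi(g\mathbf 1_{B_t}).$$
Integrating over $t\in(0,L)$ and using (4.4), we get
$$Z^2/2\le\pi(g\varphi)\le\|g\|\,Z/\sqrt a.$$
As $Z$ is finite, $Z\le2\|g\|/\sqrt a$.

*Step 3: the maximal inequality.* Under $\mathbb P_\nu$, on the event $\{n<\zeta\}$,
$$w_L(X_n)=\mathbb E_{X_n}\varphi^*\le\mathbb E_\nu[\varphi^*\mid X_0,\dots,X_n].$$
Doob's $L^2$ inequality gives $\mathbb E_\nu(w_L^*)^2\le4Z^2$. Applying (2.2) to $w_L^2$ and using the hypothesis once more,
$$a\|w_L\|^2\le\mathbb E_\nu(w_L^*)^2\le16\|g\|^2/a.$$
As $L\to\infty$, $w_L$ increases to a non-negative solution of $w=g+P_Dw$. Any such solution dominates $G_Dg$, which proves the bound.

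The hypothesis was used only for the sets $B_s$ and $\{w_L>t\}$. In the monotone case $P_D$ preserves non-negative non-decreasing functions. Each $w_t$ is then non-decreasing, so all these sets are upper half-lines. ∎

For a monotone chain, let $\lambda_*$ be the infimum of those $\lambda\in(0,1)$ for which $PV\le\lambda V+b$ holds with some $b<\infty$ and some unbounded non-decreasing $V:\mathcal X\to[1,\infty)$. Put $\lambda_*=1$ if there is no such $\lambda$. Define also the decay rate of long excursions,
$$\rho(u)=\limsup_{n\to\infty}\mathbb P(X_0>u,\dots,X_n>u)^{1/n},\qquad\rho=\lim_{u\uparrow u_*}\rho(u).$$

**Theorem 4.2** *For a monotone chain, $\lambda_*=\rho$, and*
$$\theta_+\ge1-\lambda_*,\qquad\theta_-\le4(1-\lambda_*).$$
*In particular, if the extremal index exists, then*
$$1-\lambda_*\le\theta\le4(1-\lambda_*).$$
*Neither of the constants 1 and 4 can be improved.*

**Proof:** *The identity $\lambda_*=\rho$.* This uses the familiar construction of drift functions from hitting times; compare [10]. Let $V$ and $\lambda$ be as in the definition of $\lambda_*$, and let $\lambda'\in(\lambda,1)$. For $u$ near $u_*$ we have $PV\le\lambda'V$ on $D=A_u$. Then
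$$\mathbb P(X_0,\dots,X_n\in D)=\pi(P_D^n\mathbf 1_D)\le(\lambda')^n\pi(V).$$
Hence $\rho\le\lambda_*$.

Conversely, suppose $\rho(u)<\lambda<1$, and let $D=A_u$. By dominated convergence, there are levels $u<u_j\uparrow u_*$ with $\sum_n\lambda^{-n}\pi(P_D^n\mathbf 1_{A_{u_j}})\le2^{-j}$. The function
$$U=\sum_{j\ge1}\sum_{n\ge0}\lambda^{-n}P_D^n\mathbf 1_{A_{u_j}}$$
is non-decreasing, unbounded and integrable. It is therefore finite on $\mathcal X$. It vanishes off $D$ and satisfies $PU\le\lambda U$ on $D$. Off $D$, monotonicity gives $PU\le PU(x_1)<\infty$ for any fixed $x_1\in D$. Taking $V=1+U$ shows that $\lambda_*\le\lambda$. Hence $\lambda_*\le\rho$.

*The lower bound.* Take $V$, $\lambda'$ and $D$ as in the first paragraph. Lemma 4.1, with $\kappa=1$, gives $\limsup_{v\uparrow u_*}q_D(A_v)\ge1-\lambda'$. Choose $x_1\in D$ with $d_j(x_1)\to0$. By monotonicity, $\mathbb P_x(T_{A_v}>n)$ is non-increasing in $x$. Since $A_v\downarrow\emptyset$, (2.3) gives
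$$\sup_{x\notin D}\eta_{A_v}(x)\le\eta_{A_v}(x_1)\to0\qquad(v\uparrow u_*).\tag{4.5}$$
Thus $\theta_+\ge1-\lambda'$ by (2.4), and so $\theta_+\ge1-\lambda_*$.

*The upper bound.* Let $0<a<\theta_-$. By (2.5), we can choose $D=A_u$ so that $\operatorname{cap}_D(A_v)\ge a\,\pi(A_v)$ for all $v\ge u$. The inequality extends to closed upper half-lines in $D$ by taking decreasing limits. Since $G_D$ preserves non-negative non-decreasing functions, repeated use of Lemma 4.2 gives $\|G_D^j\mathbf 1_D\|\le(4/a)^j$. Now $G_D^{j+1}\mathbf 1_D=\sum_n\binom{n+j}{j}P_D^n\mathbf 1_D$. For $0<z<a/4$, it follows that
$$\sum_{n\ge0}(1-z)^{-n-1}\pi(P_D^n\mathbf 1_D)=\sum_{j\ge0}z^j\pi(G_D^{j+1}\mathbf 1_D)<\infty.$$
Hence $\rho\le1-a/4$. Let $a\uparrow\theta_-$.

Optimality of the constants is shown in section 5.1. ∎

**Corollary 4.2** *Consider an irreducible aperiodic monotone chain on $[0,\infty)$ whose bounded sets are small and which has an extremal index $\theta$. It is geometrically ergodic if and only if $\theta>0$. The same holds on $\mathbb R$ if $\pi$ has full support, both $\{X_n\}$ and $\{-X_n\}$ have extremal indices, and $\theta$ is the smaller of the two.*

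**Proof:** If $\theta>0$, Theorem 4.2 provides $V$ with bounded sublevel sets and $PV\le\lambda V+b$ for some $\lambda<1$. On $\mathbb R$, take the sum of the functions obtained for the two tails. So (3.1) holds.

Conversely, assume (3.1). Let $\pi(D)<1$ and $U=1+\varepsilon V$. Then
$$P^j(\mathbf 1_DU)\le\pi(D)+\frac{\varepsilon b}{1-\lambda}+(Rr^j+\varepsilon\lambda^j)V\le cU$$
for some $c<1$, if $\varepsilon$ is small and then $j$ is large. Hence $\mathbb P(X_j,X_{2j},\dots,X_{kj}\in D)\le c^k\pi(U)$. So $\rho<1$ for each tail, and Theorem 4.2 gives $\theta>0$. ∎

### 4.3 Arbitrary observables

By Theorem 3.1, geometric ergodicity does not force every observable to have a positive index. We now identify the property that does. Assume that $\pi$ has sets of arbitrarily small positive measure, since otherwise there are no observables. Let $\Pi g=\pi(g)$, and define
$$\theta_*=\liminf_{\pi(A)\downarrow0}\theta(A),\qquad\gamma=\lim_{\delta\downarrow0}\ \inf_{0<\pi(D)\le\delta}\|G_D\|^{-1}.$$
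Both numbers lie in $[0,1]$. When $G_D$ is bounded, $\|G_D\|^{-1}$ is the bottom of the singular spectrum of $I-P_D$ on functions supported in $D$. Thus $\gamma$ is a version, for sets of small measure, of the singular value gap studied by Chatterjee [3].

**Theorem 4.3** *For any ergodic chain, $\theta_*$ is the minimum of $\theta_-(f)$ over all observables $f$, and*
$$\frac{\gamma}{2-\gamma}\le\theta_*\le4\gamma.$$
*The constant 4 is optimal. For reversible chains, $\theta_*\ge\gamma$. Moreover, the following are equivalent:*

(i) *$\theta_-(f)>0$ for every observable $f$;*

(ii) *$\gamma>0$;*

(iii) *$\|P^n-\Pi\|\to0$ geometrically.*

The lower bounds come from standard second moment and Dirichlet form arguments; compare [2] and [1]. We do not claim that $\gamma/(2-\gamma)$ is optimal. The equivalence of (ii) and (iii) is related to the tail norm criteria of Gong and Wu [6], Miclo [13] and Wang [22].

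**Proof:** *The minimum.* Clearly $\theta_-(f)\ge\theta_*$. Choose sets $C_j$ with $\theta(C_j)\to\theta_*$ and $0<\pi(C_{j+1})\le2^{-j}\pi(C_j)$. Let $C_j'=\bigcup_{i\ge j}C_i$. Then $\pi(C_j')\sim\pi(C_j)$, and a union bound gives
$$\big|e^{-\theta(C_j')}-e^{-\theta(C_j)}\big|\le N_{C_j}\pi(C_j'\setminus C_j)+(N_{C_j}-N_{C_j'})\pi(C_j)\to0.$$
So the a.e. finite function $f=\sum_j\mathbf 1_{C_j'}$ has $\theta_-(f)=\theta_*$.

*The upper bound.* Let $0<a<\theta_*$. By (2.5), the hypothesis of Lemma 4.2 holds whenever $\pi(D)$ is small enough. Hence $\gamma\ge a/4$. Optimality is shown in section 5.1.

*The lower bounds.* For $A\subseteq D$, let $\Lambda=\sum_{n<\zeta}\mathbf 1_A(X_n)$. By (2.1) and the Markov property,
$$\mathbb E_\nu\Lambda=\pi(A),\qquad\mathbb E_\nu\Lambda^2=2\pi(\mathbf 1_AG_D\mathbf 1_A)-\pi(A).$$
The Cauchy–Schwarz inequality and (2.2) give $q_D(A)\ge1/(2\|G_D\|-1)$.

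In the reversible case $P_D$ is self-adjoint and preserves positivity, so $\|G_D\|^{-1}=1-\|P_D\|$. Since $(I-P_D)h_A=e_A$ a.e. and $h_A=1$ on $A$, we then have
$$\operatorname{cap}_D(A)=\pi\big(h_A(I-P_D)h_A\big)\ge\|G_D\|^{-1}\pi(A).$$

Given $\varepsilon\in(0,1)$, choose $j$ with $\beta_j\le\varepsilon^2/2$. For a set $A$, take
$$D=A\cup\{x:\mathbb P_x(T_A\le j)+d_j(x)>\varepsilon\}.$$
Then $\eta_A\le\varepsilon$ off $D$, by (2.3). Also $\pi(D)\le\pi(A)+(j\pi(A)+\beta_j)/\varepsilon$, which is at most $\varepsilon$ once $\pi(A)$ is small. Both lower bounds follow from (2.4) on letting $\varepsilon\downarrow0$. We have now also shown that (i) and (ii) are equivalent.

*(iii) implies (ii).* Choose $n$ with $\|P^n-\Pi\|\le1/4$. If $\pi(D)\le1/4$, then $\|P_D^n\|\le\|\mathbf 1_DP^n\mathbf 1_D\|\le1/2$. Hence $\|G_D\|\le2n$.

*(ii) implies (iii).* Suppose $\|G_D\|\le M$ whenever $\pi(D)\le\delta$. As kernels, $(n+1)P_D^n\le G_D^2$ for $n\ge1$. We can therefore fix $n$ such that $\|P_D^n\|\le1/8$ for all these $D$. Fix $L$ with $64(n+1)/L^2\le\delta$.

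Given $g$ with $\|g\|=1$, let $B=\{|g|>L\}$, $g_1=g\mathbf 1_{B^c}$ and $g_2=g\mathbf 1_B$. Put
$$D=\{x:\mathbb P_x(X_i\in B\text{ for some }0\le i\le n)>1/64\}.$$
Markov's inequality gives $\pi(D)\le\delta$, and the strong Markov property gives $\mathbb P_x(\zeta\le n,\,X_n\in B)\le1/64$. Splitting according to whether $\zeta>n$ and using Cauchy–Schwarz,
$$|P^ng_2|\le P_D^n|g_2|+\tfrac18\big(P^n(g^2)\big)^{1/2}.$$
Thus $\|(P^k-\Pi)g_2\|\le\|P^ng_2\|\le1/4$ for $k\ge n$. Also $|(P^k-\Pi)g_1|\le2Ld_k$. Hence
$$\|P^k-\Pi\|\le\tfrac14+2L\sqrt{\beta_k}\le\tfrac12$$
for large $k$. Since $P^{k+l}-\Pi=(P^k-\Pi)(P^l-\Pi)$, this proves (iii). ∎

For reversible, irreducible and aperiodic chains, (iii) is equivalent to geometric ergodicity [16, 19]. This gives the following corollary, which applies to Metropolis–Hastings algorithms in any dimension.

**Corollary 4.3** *A reversible, irreducible and aperiodic chain is geometrically ergodic if and only if every observable has a positive lower extremal index.*

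## 5 Some Examples

For chains that move like a random walk in the tail, both quantities in Theorem 4.2 can be found. The formula for $\theta$ below is of a well-known type; see [20] and [7].

**Lemma 5.1** *Consider a monotone chain on $[0,\infty)$ that moves from each $x\ge1$ to $x+\xi$, where $\xi$ has a fixed law with $\mathbb E\xi<0$. Suppose that $\pi(u,\infty)=ce^{-su}$ for large $u$. Let $\{S_k\}$ be the random walk with increments distributed as $\xi$, and let $E$ be an independent exponential variable of rate $s$. Then the extremal index exists, and*
$$\theta=\mathbb P\Big(E+\sup_{k\ge1}S_k\le0\Big),\qquad\lambda_*=\inf_{t\ge0}\mathbb Ee^{t\xi}.$$

**Proof:** Fix $D=A_{u_0}$ with $u_0\ge1$ large. For $u>u_0$, $q_D(A_u)$ is the probability that $E+S_k$, $k\ge1$, enters $(-\infty,u_0-u]$ before $(0,\infty)$. Since $S_k\to-\infty$, this tends to the stated value of $\theta$ as $u\to\infty$. As $u_0$ can be arbitrarily large, Lemma 2.2 and (4.5) verify Definition 2.1.

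The functions $V(x)=e^{tx}$ show that $\lambda_*\le\inf_{t\ge0}\mathbb Ee^{t\xi}$. If $S_n\ge0$, then some cyclic shift of the first $n$ increments has all partial sums non-negative. So for $u\ge1$,
$$\mathbb P(X_0>u,\dots,X_n>u)\ge\pi(A_u)\,\mathbb P(S_n\ge0)/n.$$
By Cramér's theorem, $\mathbb P(S_n\ge0)^{1/n}\to\inf_{t\ge0}\mathbb Ee^{t\xi}$. Since $\lambda_*=\rho$, the reverse inequality follows. ∎

### 5.1 Queues, and optimality of the constants

The waiting times of the M/M/1 queue satisfy $X_{n+1}=(X_n+\xi_{n+1})^+$. Here $\xi$ is an exponential variable of rate 1 minus an independent one of rate $\alpha\in(0,1)$. The chain is monotone and ergodic, and $\pi$ is the law of $\sup_{k\ge0}S_k$, with $\pi(u,\infty)=\alpha e^{-(1-\alpha)u}$.

The variable $H=\sup_{k\ge1}S_k$ is non-positive with probability $1-\alpha$. Given this event, $-H$ is exponential of rate $\alpha$, by lack of memory of the first interarrival time. Lemma 5.1 therefore gives the known value $\theta=(1-\alpha)^2$. It also gives
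$$\lambda_*=\min_{0\le t<1}\frac{\alpha}{(1-t)(\alpha+t)}=\frac{4\alpha}{(1+\alpha)^2},\qquad\text{so that}\qquad\frac{\theta}{1-\lambda_*}=(1+\alpha)^2.$$
This ratio takes every value in $(1,4)$. Both constants in Theorem 4.2 are thus optimal.

For Theorem 4.3, take the walk on $\{0,1,\dots\}$ that steps up with probability $p<1/2$ and down with probability $\bar p=1-p$, a down step at 0 being replaced by staying. Put $\alpha=p/\bar p$. Given $X_0\ge k$, the walk is at $k$ with probability $1-\alpha$. From $k$, the unrestricted walk steps down and never returns with probability $\bar p(1-\alpha)$. As in Lemma 5.1, $\theta([k,\infty))\to\bar p(1-\alpha)^2$.

Starting below $\min A$, the walk hits a set $A$ at the same time as it hits the larger set $[\min A,\infty)$. Hence $\theta(A)\ge\theta([\min A,\infty))-o(1)$ as $\pi(A)\to0$, and $\theta_*=\bar p(1-\alpha)^2$.

If $D$ is a half-line not containing 0, then $P_D$ is unitarily equivalent to $\sqrt{p\bar p}$ times the adjacency operator of a half-line. So $\|P_D\|=2\sqrt{p\bar p}$. Every set of small measure lies in such a half-line, and therefore $\gamma=1-2\sqrt{p\bar p}=\bar p(1-\sqrt\alpha)^2$. The ratio $\theta_*/\gamma=(1+\sqrt\alpha)^2$ again takes every value in $(1,4)$.

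### 5.2 Random walk Metropolis on an exponential density

Let $\pi$ be the standard exponential law, with proposals uniform on $(x-1,x+1)$. For this chain, [18, Theorem 5.1] gives $\theta>0$.

**Theorem 5.1** *The extremal index of this chain exists and satisfies $0.029<\theta<0.117$.*

**Proof:** For $x\le y$, we have $P(x,(y,\infty))=\frac12\int_{(y-x)\wedge1}^1e^{-z}dz<\frac12$. For $x>y\ge0$, the same probability equals $1-\frac12(y-(x-1)^+)^+\ge\frac12$. Both expressions are non-decreasing in $x$, so the chain is monotone. Lemma 5.1 applies, with
$$\mathbb Ee^{t\xi}=1-\frac12\int_0^1(1-e^{-tz})(1-e^{-(1-t)z})\,dz.$$
This function of $t$ is convex and symmetric about $1/2$. Hence
$$1-\lambda_*=2e^{-1/2}-1-\tfrac12e^{-1}=0.02912\ldots,$$
and Theorem 4.2 gives the result. ∎

### 5.3 A Gaussian autoregression

Let $P(x,\cdot)=N(x/2,3/4)$, for which [18, Theorem 5.2] gives $\theta>0$. The chain is monotone. With $V(x)=1+e^x$ we have $PV(x)=1+e^{3/8}e^{x/2}$. So for every $\lambda>0$ there is a $b$ with $PV\le\lambda V+b$. Thus $\lambda_*=0$, and the lower bound in Theorem 4.2 equals the classical exact value $\theta=1$.
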